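# Learning Individualized Treatment Rules That Never Lose to Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized treatment rule estimated by machine learning can be less effective than treating the same proportion of units at random. We ask whether a learning algorithm can exclude this in expectation, so that its population average prescriptive effect (PAPE) is nonnegative in every population and at every budget. For algorithms that score units by their covariates and break ties at random, the answer is no. At any single budget other than one half, the random rule is the only one with this guarantee. The answer changes once priorities may also depend on a lottery. We construct a lottery that reorders a fraction of each subgroup equal to a Fisher exact $p$-value. Using $O(m)$ held-out observations with bounded outcomes, it makes the PAPE of any algorithm nonnegative at all budgets simultaneously. It loses at most $O(m^{-1/2})$ at each budget, and this rate is optimal. The guarantee holds exactly at every sample size and requires no knowledge of the covariate distribution. We also obtain a universally consistent algorithm whose entire prescriptive effect curve is nondecreasing in the sample size.

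## 1 Introduction

A policy maker who cannot treat everyone often ranks units by an estimated score and treats them in that order until the budget is spent. Imai and Li (2023) propose to judge such an individualized treatment rule (ITR) against the rule that treats the same proportion at random. They call the difference the population average prescriptive effect (PAPE). By averaging over training samples, they also define the PAPE of a learning algorithm.

In their canvassing application, a Causal Forest does significantly worse than random assignment, and they warn that machine learning offers no protection against this outcome. In this paper, we ask whether protection can be built into the algorithm. We call an algorithm *safe* if its PAPE is nonnegative in every population and at every budget. An experiment analyzed with a safe algorithm cannot worsen the expected allocation, however small the sample and whatever budget is later approved.

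We first show that the usual kind of algorithm cannot be safe unless it is the random rule itself (Section 2). This includes procedures that test for heterogeneity and revert to random assignment when they find none. The obstacle is that a unit's chance of treatment depends on the unknown population shares of the groups ranked above it.

We then remove this obstacle with a lottery based on Fisher's exact test (Section 3). The lottery can be applied to the output of any algorithm, and we determine the optimal order of its cost (Section 4). It also yields a consistent algorithm for which additional data never lower the PAPE at any budget. Section 5 works through a small example.

**Relevant Literature.** Research on policy learning mostly bounds the regret relative to the best rule (e.g., Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Such bounds allow a loss relative to random assignment whenever heterogeneity is weak. High-confidence policy improvement (Thomas et al., 2015) and uniform confidence bands for the PAPE (Li and Imai, 2023) limit the probability of adopting a poor rule, but leave the sign of the expected gain open. Jin and Egami (2026) control the probability of harming an individual, which is a different notion of safety.

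The closest work concerns monotone learning. Börgers et al. (2004) study rules whose expected payoff improves in every environment with finitely many actions. Pestov (2022) constructs a consistent classifier with monotone expected error. Bousquet et al. (2022) make any classifier monotone at a cost of $O(\sqrt{\log m/m})$. They first secure an advantage over random guessing by choosing among the cyclic relabelings of a classifier, whose average is a random guess under every distribution.

The analogous device for a ranking is reversal. Reversal sends the curve $G(p)$ to $-G(1-p)$, so it cancels the area under the curve but, in general, the curve itself only at $p=1/2$. Theorem 1 shows that no other family of covariate scores can replace it. To our knowledge, neither this impossibility nor a nontrivial guarantee covering all budgets was previously known. Our proof of Theorem 5 adapts the updating scheme of Bousquet et al.

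Several other ingredients are borrowed. The randomized exact test is due to Tocher (1950), and the nested partitioning of contingency tables goes back to Lancaster (1949). Rotating a sequence to keep its partial sums nonnegative is the idea of the cycle lemma (Dvoretzky and Motzkin, 1947). Our subgroups are obtained by isotonic calibration (see van der Laan et al., 2023) and are split recursively, as in tree-based ranking (Clémençon and Vayatis, 2009).

## 2 Evaluation Criterion

In this section, we define safety and show that conventional algorithms cannot achieve it.

### 2.1 The Setup

A population is a distribution $\mathcal P$ of covariates $X\in\mathbb R^d$ and potential outcomes $Y(0),Y(1)$. We write $\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\}$. The data $\mathcal Z=\{X_i,T_i,Y_i\}_{i=1}^n$ satisfy the following conditions throughout.

**Assumption 1 (Random Sampling without Interference).** The units are independent draws from $\mathcal P$, and $Y_i=Y_i(T_i)$.

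**Assumption 2 (Complete Randomization).** The treated units form a uniformly random subset of fixed size, chosen independently of all covariates and potential outcomes.

**Assumption 3 (Bounded Outcomes).** Both potential outcomes lie in $[0,1]$.

Every unit also receives independent uniform lottery numbers $L=(L_0,L_1,\ldots)$. A *scoring rule* is a measurable function $s(X,L)$. It is *covariate-only* if it does not depend on $L$.

Units queue in decreasing order of score, with ties resolved by a further independent uniform draw. The *position* $U$ of a unit is the proportion of the population ahead of it, and is uniform on $[0,1]$. Under budget $p$, the units with $U\le p$ are treated. The prescriptive effect curve of $s$ is
$$G_s(p)=\mathbb E\big[\tau(X)\,(\mathbf 1\{U\le p\}-p)\big].$$
This curve is 2-Lipschitz and vanishes at $0$ and $1$. The oracle score $\tau(X)$ has a concave, nonnegative curve $G_\tau$ that lies above every $G_s$.

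### 2.2 Safe Algorithms

An algorithm $F$ maps the data, and possibly a random seed, to a scoring rule. Following Imai and Li (2023), its PAPE under budget $p$ is
$$\tau_{Fp}=\mathbb E\{G_{F(\mathcal Z)}(p)\}.$$
Since the budget is always spent, the area under the prescriptive effect curve (AUPEC) is $\int_0^1\tau_{Fp}\,dp$. Bounds that hold at every budget therefore carry over to the AUPEC.

We say that $F$ is *safe at budget $p$* if $\tau_{Fp}\ge0$ in every population. It is *safe* if this holds for all $p\in[0,1]$.

To see the difficulty, consider two strata with shares $0.1$ and $0.9$ and a budget of $0.1$. Suppose that, when their effects are equal, an algorithm ranks each stratum first with probability $1/2$. A member of the small stratum is then treated with probability $1/2$ instead of $1/10$. If that stratum's effect is lowered by $\delta$, the PAPE is $-0.04\delta+O(\delta^2)$.

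To remove the linear term, the algorithm would have to rank the small stratum first with probability $0.1$. At a budget of $0.9$, however, the required probability is $0.9$.

### 2.3 An Impossibility Result

One might hope to escape this example by allowing ties, estimating the shares, or fixing the budget in advance. None of these helps.

**Theorem 1 (Impossibility for Covariate-Only Scores).** *Fix the sample size and a budget $p\in(0,1)$ with $p\ne1/2$. Suppose that $F$ returns covariate-only scoring rules and that $\tau_{Fp}\ge0$ in every finitely supported population. Then, for every data set and all $x,x'$, the returned rule satisfies $s(x)=s(x')$ with probability one. Hence $F$ is the random treatment rule.*

Appendix A.1 contains the proof. The theorem covers ranking by any estimate of $\tau(x)$, with any amount of pretesting, shrinkage or cross-validation. Its counterexamples have discrete covariates, and it makes no claim when attention is restricted to continuous ones. The exception at $p=1/2$ is real, as we note at the end of Appendix A.2.

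## 3 A Safe Lottery for Fixed Subgroups

We now allow scores to depend on the lottery numbers. Here the subgroups to be ranked are given. Section 4 estimates them.

### 3.1 The Lottery

We first reduce the experiment to binary data, combining devices of Schlag (2006) and Jaśkowski and Jaroszewicz (2012). Pair each treated unit with a control unit in index order, and keep one member of each pair by a fair coin toss. Draw $W\sim\text{Bernoulli}(Y)$ if the retained unit is treated, and $W\sim\text{Bernoulli}(1-Y)$ otherwise. We call $(X,L_0,W)$ a *record*. Records are i.i.d., and
$$\Pr(W=1\mid X,L_0)=\frac{1+\tau(X)}2. \tag{1}$$

Let $\mathcal T$ be a finite binary tree whose nodes are sets of values of $(X,L_0)$. The root is the whole population, and each internal node $C$ is partitioned into ordered children $(A,B)$. Each internal node uses its own lottery number $L_C$, distinct from $L_0$.

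> **Algorithm 1: The $p$-Value Lottery**
>
> **Input:** A tree $\mathcal T$, a *test batch* of $m$ records, and an independent *share batch* of $m$ records.
>
> **Output:** A ranking of the population, defined recursively. Units within a leaf are tied. At an internal node $C$ with children $(A,B)$:
>
> 1. Let $N_A,N_B$ count the test records in the children, and let $S_A,S_B$ be their sums of $W$. Compute the randomized one-sided Fisher $p$-value
> $$V_C=\Pr(Z>S_A)+\omega_C\Pr(Z=S_A).$$
> Here $\omega_C$ is uniform on $[0,1]$, and $Z$ counts the successes in $N_A$ draws without replacement from $N_A+N_B$ items containing $S_A+S_B$ successes.
> 2. Let $N'_A,N'_B$ count the share records in the children. If both are zero, call $C$ *inactive* and tie all its units. Otherwise, draw $\xi_C\sim\text{Bernoulli}\{N'_A/(N'_A+N'_B)\}$ and continue.
> 3. Call a unit *drawn* if $L_C\le V_C$, and arrange $C$ in three tiers.
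>    - If $\xi_C=1$: the undrawn units of $A$, then $B$, then the drawn units of $A$.
>    - If $\xi_C=0$: the drawn units of $B$, then $A$, then the undrawn units of $B$.
> 4. Order each tier by the ranking of the child to which it belongs.

Thus $A$ precedes $B$, except that a fraction $V_C$ of one group moves past the other. Strong evidence for $A$ leaves the proposed order nearly intact, and strong evidence for $B$ nearly reverses it.

### 3.2 The Finite-Sample Guarantee

**Theorem 2 (Safety of the $p$-Value Lottery).** *For every $m\ge1$ and every tree chosen independently of the two batches, Algorithm 1 is safe. Moreover, splitting a leaf of the tree never lowers the PAPE, at any budget or in any population.*

The proof appears in Appendix A.2, and its idea is geometric. Place $A$ and $B$ on a circle as arcs with lengths equal to their unknown shares. Step 3 chooses where to cut this circle.

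When the two effects are equal, the $p$-value is uniform and $\xi_C$ selects each arc in proportion to its length. The cut is then uniform on the circle, so no unit is favored at any budget. When the effects differ, the cut tends to fall near the point where the better arc begins.

All nodes share the same two batches. No multiplicity correction is needed, and growing the tree cannot reduce expected performance.

## 4 Making an Arbitrary Algorithm Safe

The random rule is also safe, so safety is useful only if it preserves the gains from learning. We now show that it does.

### 4.1 The Cost of Safety

Let $s$ be the output of any algorithm $F$. We absorb its lottery numbers and its tie-breaking draw into $L_0$.

> **Algorithm 2: The Safe Version $F^+$ of $F$**
>
> **Input:** A scoring rule $s=F(\mathcal Z)$ and three batches of $m$ records, independent of $\mathcal Z$.
>
> 1. Sort the first batch in the queue order of $s$. Let $\widehat Q$ be the polygon through the points $(i/m,\ m^{-1}\sum_{k\le i}W_{(k)})$ for $0\le i\le m$. Call $i$ a *knot* if $\widehat Q$ touches its least concave majorant at $i/m$.
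> 2. Let $(i,j]$ denote the units behind the $i$th sorted record and not behind the $j$th. Omit the first restriction if $i=0$ and the second if $j=m$. Start from the root $(0,m]$.
> 3. For each knot $k$ strictly inside a node $(i,j]$, set
> $$\hat a=\frac{k-i}m,\qquad \hat b=\frac{j-k}m,\qquad \hat\nu=\frac{\hat a\hat b}{\hat a+\hat b},\qquad \rho=\widehat\Delta\,\hat\nu^{3/4},$$
> where $\widehat\Delta$ is the mean of $W$ in $(i,k]$ minus that in $(k,j]$. Split into $A=(i,k]$ and $B=(k,j]$ at a knot maximizing $\rho$. Repeat until no leaf has an interior knot.
> 4. Apply Algorithm 1 to this tree with the other two batches.

Write $G_s^*$ for the least concave majorant of $G_s$. It is the curve obtained by optimally pooling the stretches of the queue in which $s$ ranks units in the wrong order.

**Theorem 3 (Safety and Performance of the Modified Algorithm).** *There is a universal constant $c_0$ such that, for every algorithm $F$, population, $m\ge1$ and $p\in[0,1]$,*
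$$\tau_{F^+p}\ \ge\ \max\Big\{0,\ \mathbb E\{G^*_{F(\mathcal Z)}(p)\}-\frac{c_0}{\sqrt m}\Big\}\ \ge\ \max\Big\{0,\ \tau_{Fp}-\frac{c_0}{\sqrt m}\Big\}.$$

We prove this in Appendix A.3. The bound involves neither the dimension of the covariates nor the complexity of $F$. The usual regression tree criterion would use the exponent $1/2$ in Step 3. The exponent $3/4$ makes the losses summable over all nodes, so that no logarithmic factor appears.

The next result, proved in Appendix A.4, shows that this order cannot be improved.

**Theorem 4 (Lower Bound on the Cost of Safety).** *Let $F$ use $n$ units and be safe at budget $1/2$. Then there is a population with one binary covariate in which the fixed rule $s(x)=x$ satisfies*
$$G_s(1/2)-\tau_{F,1/2}\ \ge\ \frac1{23\sqrt n}.$$

In nonparametric problems this cost is negligible. Suppose that, in balanced experiments, the regret $\sup_p\{G_\tau(p)-\tau_{Fp}\}$ is at most $(c+o(1))n^{-\alpha}$ over a class of populations, with $0<\alpha<1/2$. Hold out $3m$ units from each arm, where $m=\lfloor n^\beta\rfloor$ and $2\alpha<\beta<1$. Then $F^+$ satisfies the same bound with the same leading constant, and it remains safe outside the class.

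### 4.2 Increasing the Sample Size

Safety compares an experiment with having no data. We can go further and compare it with every smaller experiment.

**Theorem 5 (Monotonicity of the Entire Curve).** *There exist algorithms $F_N$, using $N$ treated and $N$ control units, such that in every population*
$$0=\tau_{F_0p}\le\tau_{F_1p}\le\tau_{F_2p}\le\cdots\quad\text{for all }p\in[0,1],$$
*and $\sup_p\{G_\tau(p)-\tau_{F_Np}\}\to0$ as $N\to\infty$.*

Appendix A.5 gives the construction. By Theorem 1, no sequence of covariate-only algorithms has these properties.

## 5 A Numerical Example

We return to the strata of Section 2.2, with $A$ the smaller one, and let $\delta$ be the effect in $A$ minus the effect in $B$. Condition on a test batch that contains just one record from each stratum. The $p$-value then has density $1+\delta/2$ on $[0,1/2]$ and $1-\delta/2$ on $(1/2,1]$.

Let $\Lambda$ be the 1-periodic extension of $\min\{u/0.1,\ (1-u)/0.9\}$. The calculation in Appendix A.2 gives the expected curve
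$$0.09\,\delta^2\int_{-0.45}^{0.05}\{\Lambda(u+p)-\Lambda(u)\}\,du.$$
This equals $3\delta^2/800$ at both $p=0.1$ and $p=0.9$. The gain from two records is small, but it is positive whichever stratum is better. The linear term of Section 2.2 has disappeared at both budgets.

## 6 Concluding Remarks

Apart from the random rule, no algorithm that ranks units by covariates alone is guaranteed to match random assignment at all budgets. A lottery based on exact $p$-values supplies this guarantee for any algorithm, at a cost of optimal order. Because the construction uses only binary records, it also applies to cumulative gain curves in supervised ranking.

The guarantee concerns the average over training samples, so a particular fitted ITR can still underperform and should be evaluated. We have not optimized the constant $c_0$ or studied empirical performance, and Theorem 5 provides no rate of convergence. Extensions to unequal treatment costs and to unknown assignment probabilities remain open.

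## A Supplementary Appendix

The *mass* of a set of units is its share of the population. The symbol $\lesssim$ denotes inequality up to a universal constant.

### A.1 Proof of Theorem 1

Fix a data set $z$ and covariate values $x\ne x'$. Let $\mathcal X_0$ consist of $x$, $x'$ and the covariate values in $z$. Let $\eta$ be uniform on the set consisting of $0$, $1$ and the outcomes in $z$.

For a strictly positive probability vector $w$ on $\mathcal X_0$, define $\mathcal P_w$ by drawing $X\sim w$, $Y(0)\sim\eta$ and $Y(1)\sim\eta$ independently. The data set $z$ has positive probability under every $\mathcal P_w$. Fix a nonempty proper subset $D\subset\mathcal X_0$.

We first show that $D$ must receive exactly its share of the budget. For units in $D$, move probability $\delta$ from $0$ to $1$ in the law of $Y(1)$. This is possible for small $\delta$ of either sign, and gives $\tau(\cdot)=\delta\mathbf 1_D$. Let $t(w,\delta)$ be the expected mass of treated units in $D$, which is a polynomial in $\delta$. The PAPE equals $\delta\{t(w,\delta)-p\,w(D)\}$ and is nonnegative for both signs of $\delta$. Therefore,
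$$t(w,0)=p\,w(D)\quad\text{for every }w. \tag{A1}$$

A covariate-only score partitions $\mathcal X_0$ into ordered tie classes $\pi=(B_1,\ldots,B_r)$. Call $E_k=B_1\cup\cdots\cup B_k$ its *upper sets*, with $E_0=\emptyset$. The mass that it treats in $D$ is
$$t_\pi(w)=\sum_{k=1}^r\frac{w(B_k\cap D)}{w(B_k)}\big[\min\{p,w(E_k)\}-\min\{p,w(E_{k-1})\}\big].$$
When $D$ is an upper set, this reduces to $\min\{p,w(D)\}$.

The probability $\alpha_\pi(w)$ that $F$ produces $\pi$ is a polynomial in $w$. So is the probability $\beta(w)$ that $D$ is an upper set. Eqn (A1) becomes
$$\beta(w)\min\{p,w(D)\}=p\,w(D)-\sum_{\pi:\ D\text{ is not an upper set}}\alpha_\pi(w)\,t_\pi(w). \tag{A2}$$

On the slice $\{w:w(D)=p\}$, the affine function $w(E)$ is constant only for $E=\emptyset,D,D^c,\mathcal X_0$. Its values are then $0,p,1-p,1$. Because $p\ne1/2$, the slice contains a point $w^*$ with $w^*(E)\ne p$ for all $E\ne D$.

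The right-hand side of Eqn (A2) is differentiable on the simplex at $w^*$, whereas $\min\{p,w(D)\}$ is not. Hence $\beta(w^*)=0$. Since $z$ has positive probability under $\mathcal P_{w^*}$, the set $D$ is almost surely not an upper set of $F(z)$. This holds for every nonempty proper $D$, so $F(z)$ is almost surely constant on $\mathcal X_0$.

Finally, by Fubini's theorem, two independent units from any population receive the same score almost surely. The queue is therefore random. ∎

### A.2 Proof of Theorem 2

For $a,b>0$, let $\mu=a+b$. Let $\Lambda$ be the $\mu$-periodic function equal to $\min\{u/a,(\mu-u)/b\}$ on $[0,\mu]$.

**Lemma A1 (Random Rotation).** *Let $V$ have a bounded density $\psi$ on $[0,1]$, and let $\xi\sim\mathrm{Bernoulli}(a/\mu)$ be independent of $V$. Set $\sigma=aV$ if $\xi=1$ and $\sigma=\mu-bV$ otherwise. For every $x$, the quantity $\mathbb E\{\Lambda(\sigma+x)-\Lambda(\sigma)\}$ is nonnegative if $\psi$ is nonincreasing, and nonpositive if $\psi$ is nondecreasing.*

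**Proof.** On both $[0,a]$ and $[a,\mu]$, the density of $\sigma$ is $\psi(\Lambda(u))/\mu$. If $\psi$ is nonincreasing, its antiderivative $\Psi$ is concave, and so
$$\psi(\Lambda(u))\{\Lambda(u+x)-\Lambda(u)\}\ \ge\ \Psi(\Lambda(u+x))-\Psi(\Lambda(u)).$$
The right-hand side integrates to zero over a period. If $\psi$ is nondecreasing, the inequality is reversed. ∎

The tree with a single node gives the random rule. It is therefore enough to show that splitting a leaf $C$ of $\mathcal T$ into $(A,B)$ does not lower the expected curve.

Condition on the $\sigma$-field $\mathcal G$ generated by the counts $(N,S,N')$ in the leaves of $\mathcal T$ and the variables $(\omega,\xi)$ at its internal nodes. These determine the ranking for $\mathcal T$. The split leaves the curve unchanged if $C$ has no share record or if a child has mass zero, so we exclude these cases. In particular, $C$ and all its ancestors are active.

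Let $a,b$ be the masses of the children, $\tau_A,\tau_B$ their average effects, and $h=ab(\tau_A-\tau_B)/\mu$.

*The change in the curve.* Lay out $A$ on $[0,a]$ and $B$ on $[a,\mu]$, and join the ends. Relative to the average effect in $C$, the effect is $h/a$ on $A$ and $-h/b$ on $B$. That is, it equals $h\Lambda'$. The three tiers of Algorithm 1 traverse this circle from the point $\sigma$ of Lemma A1, with $(V,\xi)=(V_C,\xi_C)$. Hence treating the first mass $x$ of $C$, instead of a random mass $x$, gains
$$e(x)=h\{\Lambda(\sigma+x)-\Lambda(\sigma)\},\qquad 0\le x\le\mu.$$
Set $e=0$ outside $[0,\mu]$.

Under $\mathcal T$, the units of $C$ form finitely many tie classes, which contain no other units. The $j$th class begins at some position $t_j$ and is a fraction $\theta_j>0$ of $C$, selected by the ancestors' lottery numbers. Both $t_j$ and $\theta_j$ are $\mathcal G$-measurable. The split reorders only these classes, so it changes the curve at $p$ by
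$$\sum_j\theta_j\,e\{(p-t_j)/\theta_j\}.$$
It remains to prove that $\mathbb E\{e(x)\mid\mathcal G\}\ge0$ for every $x$.

*The conditional law of the cut.* Given $\mathcal G$, the count $N'_A$ is binomial with success probability $a/\mu$ and is independent of the test batch. Thus $\xi_C\sim\mathrm{Bernoulli}(a/\mu)$, independently of $V_C$.

Write $q_A=(1+\tau_A)/2$, $q_B=(1+\tau_B)/2$ and $S=S_A+S_B$. Given $\mathcal G$ and $N_A$, the probability that $S_A=k$ is proportional to $\Pr(Z=k)\,r(k)$, where
$$r(k)=q_A^k(1-q_A)^{N_A-k}\,q_B^{S-k}(1-q_B)^{N_B-S+k}.$$
The value $k$ places $V_C$ uniformly on an interval of length $\Pr(Z=k)$, and larger values of $k$ correspond to intervals nearer zero. The density of $V_C$ on that interval is therefore proportional to $r(k)$.

If $h\ge0$, then $q_A(1-q_B)\ge(1-q_A)q_B$. In this case $r$ is nondecreasing and the density is nonincreasing. If $h\le0$, the density is nondecreasing. Averaging over $N_A$ preserves these properties, and Lemma A1 gives $\mathbb E\{e(x)\mid\mathcal G\}\ge0$ in both cases. ∎

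**The budget one half.** Suppose that two sets $A,B$ of covariate values partition the population. The orders $(A,B)$ and $(B,A)$ have curves $h\Lambda(p)$ and $-h\Lambda(1-p)$. Consider the covariate-only algorithm that ranks $A$ first exactly when $V_C\le1/2$. Its PAPE at $p=1/2$ is $h\Lambda(1/2)\{2\Pr(V_C\le1/2)-1\}$, which is nonnegative by the monotonicity just proved. Theorem 1 must therefore exclude this budget.

### A.3 Proof of Theorem 3

Theorem 2 gives nonnegativity. For the other bound, fix $s$, let $U$ denote position under $s$, and set $Q(u)=\Pr(U\le u,W=1)$. Stars denote least concave majorants. By Eqn (1),
$$G_s(p)=2\{Q(p)-pQ(1)\},\qquad G_s^*(p)=2\{Q^*(p)-pQ(1)\}. \tag{A3}$$
Both $Q$ and $\widehat Q$ have slopes in $[0,1]$.

Let $u_i$ be the position of the $i$th sorted record for $0<i<m$, and put $u_0=0$ and $u_m=1$. For $I=(i,j]$, define
$$x_I=u_j-u_i,\qquad y_I=Q(u_j)-Q(u_i),\qquad \hat x_I=\frac{j-i}m,\qquad \hat y_I=\widehat Q(j/m)-\widehat Q(i/m).$$
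We measure the accuracy of the first batch by
$$R=\max\Big\{m^{-1/2},\ \max_I\frac{\max(|x_I-\hat x_I|,\ |y_I-\hat y_I|)}{\hat x_I^{1/4}}\Big\}.$$

**Lemma A2 (Accuracy of the First Batch).** *We have $\mathbb E(R)\lesssim m^{-1/2}$ and $\|Q-\widehat Q\|_\infty\le3R$.*

**Proof.** Let $I$ contain $k$ records. If $I=(0,m]$, then $x_I=\hat x_I$. Otherwise $x_I\sim\mathrm{Beta}(k',m+1-k')$, where $k'\in\{k,k+1\}$ and $|k'/(m+1)-\hat x_I|\le1/m$.

Represent $x_I$ as $E_{k'}/E_{m+1}$, where $E_l$ is the $l$th partial sum of independent standard exponentials. This ratio is independent of $E_{m+1}$, and $\|E_l-l\|_8\lesssim\sqrt l$. Hence
$$(m+1)\Big\|x_I-\frac{k'}{m+1}\Big\|_8\le\Big\|E_{k'}-\frac{k'E_{m+1}}{m+1}\Big\|_8\lesssim\sqrt k,$$
which gives $\|x_I-\hat x_I\|_8\lesssim\sqrt k/m$.

Given the endpoints of $I$, the unordered records strictly between them are i.i.d., with success probability $q_I=y_I/x_I$. At most one further record belongs to $I$. Since
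$$y_I-\hat y_I=q_I(x_I-\hat x_I)+\frac1m\sum_{l\in I}(q_I-W_{(l)}),$$
we also have $\|y_I-\hat y_I\|_8\lesssim\sqrt k/m$.

Let $M_l$ be the largest error of either kind over the dyadic index intervals of length $2^l$. There are at most $m/2^l$ such intervals, so $\mathbb E(M_l)\lesssim(m/2^l)^{1/8}\,2^{l/2}/m$. Both errors are additive in $I$, and every $I$ is a disjoint union of dyadic intervals with at most two of each length. Therefore,
$$\mathbb E(R)\le m^{-1/2}+2\sum_{2^l\le m}\frac{\mathbb E(M_l)}{(2^l/m)^{1/4}}\lesssim m^{-1/2}\Big\{1+\sum_{2^l\le m}(2^l/m)^{1/8}\Big\}\lesssim m^{-1/2}.$$

Finally, taking $I=(0,i]$ gives
$$|u_i-i/m|\le R,\qquad |Q(u_i)-\widehat Q(i/m)|\le R. \tag{A4}$$
Thus $|Q-\widehat Q|\le2R$ at the points $i/m$, and $|Q-\widehat Q|\le2R+1/m\le3R$ everywhere. ∎

**Lemma A3 (Size of the $p$-Value).** *Let the children of $C$ have masses $a,b$ and success probabilities $q_A,q_B$, with $\Delta=q_A-q_B>0$. Set $\widetilde V_C=V_C$ if $C$ is active and $\widetilde V_C=1$ otherwise. Then*
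$$\mathbb E(\widetilde V_C)\le5\exp\{-m\min(a,b)\Delta^2/16\}.$$

**Proof.** Condition on $N_A,N_B$, and suppose that $N_*=\min(N_A,N_B)\ge1$. By Hoeffding's inequality, the event $S_A/N_A-S_B/N_B\le\Delta/2$ has probability at most $e^{-N_*\Delta^2/4}$.

Outside this event, the mean of the smaller sample differs from the pooled mean by at least $\Delta/4$, in the direction favoring $A$. The one-sided bound $e^{-2kt^2}$ for a deviation $t$ in the mean of $k$ binary draws also holds without replacement (Hoeffding, 1963, Section 6). Hence $V_C\le\Pr(Z\ge S_A)\le e^{-N_*\Delta^2/8}$. It follows that
$$\mathbb E(V_C\mid N_A,N_B)\le2e^{-N_*\Delta^2/8},$$
which is also true when $N_*=0$.

For $0\le t\le1$, the binomial moment generating function gives
$$\mathbb E(e^{-tN_*})\le\mathbb E(e^{-tN_A})+\mathbb E(e^{-tN_B})\le2e^{-m\min(a,b)t/2}.$$
Take $t=\Delta^2/8$ and add the probability of inactivity, which is at most $e^{-m(a+b)}$. ∎

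We now condition on the first batch. Write $\rho_C,\hat\nu_C,\widehat\Delta_C,\hat a_C,\hat b_C$ for the quantities at the chosen split of node $C$. Form a tree $\mathcal T^\circ$ by descending from the root and turning a node into a leaf as soon as $\rho_C<8R$.

This pruning depends on the population, but not on the test and share batches. By Theorem 2, the expected curve for the full tree lies above that for $\mathcal T^\circ$. It suffices to bound the latter, which we do in four steps.

**Step 1: The pruned partition is accurate.** Let $Q^\circ$ interpolate $Q$ linearly between the leaf boundaries $u_i$ of $\mathcal T^\circ$. It is the cumulative success function of the *ideal queue*, which keeps these leaves in their original order and is random within each. Let $\widehat Q^\circ$ interpolate $\widehat Q$ between the corresponding points $i/m$.

At an interior knot of a node, the height of $\widehat Q^*$ above the chord of that node is
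$$\hat\nu\widehat\Delta=\rho\,\hat\nu^{1/4}. \tag{A5}$$
Since $\widehat Q^*$ is linear between consecutive knots, the pruning rule implies $\widehat Q^*\le\widehat Q^\circ+8R$. Lemma A2 gives $Q^*\le\widehat Q^*+3R$.

By Eqn (A4), corresponding vertices of $Q^\circ$ and $\widehat Q^\circ$ differ by at most $R$ in each coordinate. Both polygons are 1-Lipschitz, so $\widehat Q^\circ\le Q^\circ+2R$. Altogether,
$$Q^*\le Q^\circ+13R. \tag{A6}$$

**Step 2: Every retained split reflects a true difference.** Let $C$ be an internal node of $\mathcal T^\circ$. Because $\widehat\Delta_C\le1$, we have $\hat\nu_C^{3/4}\ge\rho_C\ge8R$. Each child of $C$ has empirical mass at least $\hat\nu_C$.

Every leaf inside $C$ is a child of such a node. Thus any union $I$ of consecutive leaves inside $C$ satisfies $\hat x_I^{3/4}\ge8R$, and
$$x_I\ge\hat x_I-R\hat x_I^{1/4}\ge\tfrac78\hat x_I. \tag{A7}$$
With $\hat q_I=\hat y_I/\hat x_I$, the identity $\hat x_I(\hat q_I-q_I)=\hat y_I-y_I+q_I(x_I-\hat x_I)$ gives $|\hat q_I-q_I|\le2R\hat x_I^{-3/4}$. Applying this to the children of $C$ yields
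$$\Delta\ \ge\ (\rho_C-4R)\,\hat\nu_C^{-3/4}\ \ge\ \tfrac12\rho_C\hat\nu_C^{-3/4}\ >\ 0.$$
Together with Eqn (A7), this gives
$$\min(a,b)\,\Delta^2\ \ge\ \tfrac7{32}\,\rho_C^2\,\hat\nu_C^{-1/2}. \tag{A8}$$

**Step 3: A small $p$-value causes a small loss.** Let $H$ be the height of $\widehat Q^*$ above the chord of $C$, viewed as a function on $[0,\hat x_C]$. It is concave and vanishes at both ends. By Eqn (A5) and the maximality of $\rho_C$,
$$H(x)\le\rho_C\min(x,\hat x_C-x)^{1/4}$$
at the knots. The bound is concave, so it holds everywhere. Concavity of $H$ also gives $-H(\hat x_C-t)\le H(x+t)-H(x)\le H(t)$. Thus $|H(x+t)-H(x)|\le\rho_Ct^{1/4}$.

For a union $I$ of consecutive leaves inside $C$, this and Eqn (A7) imply
$$|y_I-\hat q_Cx_I|\le(\rho_C+2R)\,\hat x_I^{1/4}\le\tfrac43\rho_C\,x_I^{1/4}.$$
Set $K(u)=Q^\circ(u)-\hat q_Cu$, which is linear on each leaf. Any interval inside $C$ consists of at most one union of whole leaves and two partial leaves. Consequently,
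$$|K(u)-K(v)|\le4\rho_C|u-v|^{1/4}\quad\text{for all positions }u,v\text{ in }C. \tag{A9}$$

Shift the positions of $C$ to $[0,\mu]$. Suppose for now that both children use their ideal queues, and treat the first mass $x$ of the three tiers at $C$. The fraction treated at each ideal position is a function $f$ of the following form, where $V=V_C$.

| Tier containing $x$ | $\xi_C=1$ | $\xi_C=0$ |
|---|---|---|
| First | $\mathbf 1_{[0,y]}-V\mathbf 1_{[0,y]}$ | $V\mathbf 1_{[a,y]}$ |
| Second | $\mathbf 1_{[0,y]}-V\mathbf 1_{[0,a]}$ | $\mathbf 1_{[0,y]}+V\mathbf 1_{[a,\mu]}$ |
| Third | $\mathbf 1_{[0,\mu]}-V\mathbf 1_{[y,a]}$ | $\mathbf 1_{[0,y]}+V\mathbf 1_{[y,\mu]}$ |

In every case, $f=\mathbf 1_{[0,x']}\pm V\mathbf 1_J$ for some $x'$ and some interval $J$. Since $\int f=x$, we have $|x'-x|\le V$. By Eqn (A9),
$$\Big|\int(f-\mathbf 1_{[0,x]})\,dQ^\circ\Big|=\Big|\int(f-\mathbf 1_{[0,x]})\,dK\Big|\le8\rho_C\widetilde V_C^{1/4}.$$
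The same bound holds at an inactive node, where $f=x/\mu$ and $\widetilde V_C=1$.

Let $\varepsilon_C$ be the supremum distance between the cumulative success functions of the actual and ideal queues of $C$. It is zero at a leaf. Replacing the children's ideal queues by their actual ones affects only the tier containing $x$. That tier is an independently selected fraction of one child, so the change is at most $\max(\varepsilon_A,\varepsilon_B)$. Therefore $\varepsilon_C\le8\rho_C\widetilde V_C^{1/4}+\max(\varepsilon_A,\varepsilon_B)$, and
$$\varepsilon_{\rm root}\le8\sum_C\rho_C\widetilde V_C^{1/4}, \tag{A10}$$
where the sum runs over the internal nodes of $\mathcal T^\circ$.

**Step 4: The losses are summable.** Put $z_C=m\rho_C^2\hat\nu_C^{-1/2}$. Jensen's inequality, Lemma A3 and Eqn (A8) give
$$\mathbb E(\widetilde V_C^{1/4})\lesssim e^{-7z_C/2048}\lesssim z_C^{-4}.$$
Since $\rho_C\ge8R\ge m^{-1/2}$,
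$$\rho_C\,\mathbb E(\widetilde V_C^{1/4})\lesssim\frac{\hat\nu_C^2}{\sqrt m\,(\sqrt m\,\rho_C)^7}\le\frac{\hat a_C\hat b_C}{\sqrt m}.$$
Each split lowers the sum of squared empirical leaf masses by $2\hat a_C\hat b_C$. Hence $\sum_C\hat a_C\hat b_C\le1/2$, and Eqn (A10) gives $\mathbb E(\varepsilon_{\rm root})\lesssim m^{-1/2}$.

By Eqns (A3) and (A6), the curve for $\mathcal T^\circ$ is at least $G_s^*(p)-26R-2\varepsilon_{\rm root}$. Averaging over the three batches, applying Lemma A2, and then averaging over $s$ completes the proof. ∎

### A.4 Proof of Theorem 4

Let $X\sim\mathrm{Bernoulli}(1/2)$, $Y(0)=0$, and $Y(1)\mid X\sim\mathrm{Bernoulli}\{1/2+\delta(2X-1)\}$. Let $\pi_\delta$ be the probability that $F$ treats a new unit with $X=1$ under budget $1/2$. A unit with $X=0$ is then treated with probability $1-\pi_\delta$. Thus
$$\tau_{F,1/2}=\delta(\pi_\delta-1/2),\qquad G_s(1/2)=\delta/2.$$
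Safety for both signs of $\delta$ and continuity force $\pi_0=1/2$.

The Kullback–Leibler divergence of the data under $\delta$ from the data under $0$ is at most $4n\delta^2$. Pinsker's inequality gives $\pi_\delta\le1/2+|\delta|\sqrt{2n}$. For $\delta=1/(4\sqrt{2n})$, we obtain $\pi_\delta\le3/4$, and so
$$G_s(1/2)-\tau_{F,1/2}\ge\frac\delta4\ge\frac1{23\sqrt n}.\qquad∎$$

### A.5 Proof of Theorem 5

The experiment provides $N$ independent records, and the algorithms below use only these.

**A consistent sequence of safe algorithms.** Let $\hat\tau_j$ be the histogram regression of $2W-1$ on $X$ from $j$ records, with cubes of side $j^{-1/(d+2)}$. Then $\mathbb E\{\hat\tau_j(X)-\tau(X)\}^2\to0$ in every population (Györfi et al., 2002, Theorem 4.2).

Let $\hat f$ and $f$ be the treatment indicators of $\hat\tau_j$ and $\tau$ under budget $p$. Since $\mathbb E\{\hat\tau_j(X)(f-\hat f)\}\le0$, we have $\mathbb E\{\tau(X)(f-\hat f)\}\le\mathbb E|\tau(X)-\hat\tau_j(X)|$. Theorem 3 with $m=j$ therefore gives safe algorithms whose expected curves $\tilde g_j$ converge uniformly to $G_\tau$.

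Set $\gamma_j=1/(2j)$ and $I_j=[\gamma_j,1-\gamma_j]$. Define $\mathcal A_j$ by modifying the $j$th algorithm with a new lottery number. A random fraction $\gamma_j$ of the population goes to the front of the queue and another goes to the back, both in random order. Thus $\mathcal A_1$ is the random rule, with expected curve $g_1=0$. For $j\ge2$, the expected curve is
$$g_j(p)=(1-2\gamma_j)\,\tilde g_j\Big(\frac{p-\gamma_j}{1-2\gamma_j}\Big)\ \text{ on }I_j,\qquad g_j(p)=0\ \text{ elsewhere}.$$
We have $g_j\ge0$ and $g_j\to G_\tau$ uniformly. Since $\tilde g_j\le G_\tau$ and $G_\tau$ is concave,
$$G_\tau(p)-g_j(p)\ge2\gamma_j\,G_\tau(1/2)\quad\text{for }p\in I_j\text{ and }j\ge1. \tag{A11}$$

**Estimating the curves.** Run $\mathcal A_j$ on $r$ independent samples. Estimate the curve of each output by $2\{\widehat Q(p)-p\widehat Q(1)\}$ from $r$ further records, and average the estimates. Lemma A2 bounds the expected supremum error of each estimate by $O(r^{-1/2})$.

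The true curves of the outputs are i.i.d., bounded and 2-Lipschitz. Chebyshev's inequality on a grid shows that their average converges to $g_j$ in supremum norm, in probability and uniformly over populations. Hence, for each $k$, a number of records depending only on $k$ yields estimates $\hat g_1,\ldots,\hat g_k$ for which the event
$$\mathcal E_k=\Big\{\max_{j\le k}\|\hat g_j-g_j\|_\infty\le1/k\Big\}$$
has probability at least $1-k^{-2}$ in every population.

**The algorithm.** Set $J_1=1$. At stage $k\ge2$, compute these estimates from fresh records and let $j=J_{k-1}$. Set $J_k=k$ if $\hat g_k\ge\hat g_j+2/k$ throughout $I_j$, and set $J_k=j$ otherwise.

With probability $k/(k+1)$, the output of stage $k$ is $\mathcal A_{J_k}$ applied to fresh records. Otherwise it is the random rule. The number of records reserved for stages up to $k$ is deterministic, and stage 1 needs none. Let $F_N$ be the output of the last stage that $N$ records allow.

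**Monotonicity.** On $\mathcal E_k$, a switch from $j$ to $k$ implies $g_k\ge g_j$ on $I_j$. Outside $I_j$, safety gives $g_k\ge0=g_j$. When $\mathcal E_k$ fails, safety still gives $g_{J_k}\ge0$. Since $\mathcal E_k$ is independent of $J_{k-1}$, for every $p$ we have
$$\frac k{k+1}\,\mathbb E\{g_{J_k}(p)\}\ \ge\ \frac k{k+1}(1-k^{-2})\,\mathbb E\{g_{J_{k-1}}(p)\}\ =\ \frac{k-1}k\,\mathbb E\{g_{J_{k-1}}(p)\}.$$
The two ends are the PAPEs of stages $k$ and $k-1$.

**Consistency.** If $G_\tau(1/2)=0$, concavity and nonnegativity give $G_\tau\equiv0$, and every stage is optimal. Suppose instead that $G_\tau(1/2)>0$. By the Borel–Cantelli lemma, almost surely $\mathcal E_k$ holds for all large $k$.

If $J_k$ remained equal to some $j$, then Eqn (A11) and $g_k\to G_\tau$ would give $g_k\ge g_j+4/k$ on $I_j$ for all large $k$. On $\mathcal E_k$, this forces a switch. Hence $J_k\to\infty$ almost surely, and bounded convergence completes the proof. ∎
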